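\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Superlinear Lower Bounds for Locally Quantum-Decodable Codes\\ with Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally quantum-decodable code (LQDC) is a classical code from which any bit of the $n$-bit message can be recovered with $q$ quantum queries, even if a constant fraction of the $m$ codeword positions is corrupted. Kerenidis and de Wolf proved that one query forces exponential length, and that $q$ quantum queries can replace $2q$ classical ones. To our knowledge, no superlinear lower bound was known for general LQDCs with two or more queries.

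We prove that for fixed $q\geq2$, error rate and advantage, a binary LQDC with $q$ adaptive queries has length $m=\Omega((n/\log n)^{q/(q-1)})$. This matches the bound known for $2q$ classical queries. We also show that binary codes of constant rate need $\Omega(\log n)$ quantum queries. For $\ell$-bit symbols and fixed $q$ we prove $m^{1-1/(2q)}\log m=\Omega(n/\ell)$. Our main tool is a product state of low entropy from which any quantum query algorithm can be run exactly, with constant success probability, on a slightly corrupted copy of its input.
\end{abstract}

\section{Introduction}

An error-correcting code protects a message $x\in\bits^n$ by storing it as a longer codeword $C(x)\in\bits^m$. The code is a \emph{locally decodable code} (LDC) if each single bit of $x$ can be read off from a few positions of a corrupted codeword. Kerenidis and de Wolf~\cite{kdw} introduced the variant where the codeword stays classical but is read in superposition:
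\begin{quote}
In a \emph{$(q,\delta,\eps)$-locally quantum-decodable code} (LQDC), a quantum algorithm with $q$ queries recovers any chosen bit $x_i$ with probability at least $1/2+\eps$, from any word that differs from $C(x)$ in at most $\delta m$ positions.
\end{quote}
The Hadamard code is the basic example. Its classical decoder takes the XOR of two positions, and one quantum query computes such an XOR. In the same way, $q$ quantum queries can stand in for $2q$ classical ones. Thus the 3-query LDCs of Yekhanin~\cite{yek} and Efremenko~\cite{efr} are 2-query LQDCs. So are the recent codes of Ball, Podolskii and Prior~\cite{bpp}, which have length $2^{2^{O((\log\log n)^2)}}$.

Lower bounds for classical decoders start with Katz and Trevisan~\cite{kt}. They showed that $r\geq2$ queries to a code with $\ell$-bit symbols require $m=\Omega((n/\ell)^{r/(r-1)})$. Deshpande et al.~\cite{djklr} extended their bound to adaptive queries. For binary codes, Kerenidis and de Wolf proved $m=2^{\Omega(n)}$ when $r=2$. The journal version of their paper adds $m=\Omega((n/\log n)^{r/(r-2)})$ for even $r\geq4$. The exponent $r/(r-2)$ has since been reached for odd $r$~\cite{agkm,bhkl,jm}, and it remains the best known. Bri\"et and de Wolf~\cite{bdw} carried classical lower bounds over to the other quantum variant, where the codeword is a quantum state but the positions to be read are chosen classically.

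For LQDCs, the exponential bound of~\cite{kdw} covers a single query. We know of no superlinear bound for general codes with two queries, and there are two obstacles to proving one. First, a quantum decoder need not resemble any classical decoder with few queries. Classical simulations of quantum algorithms do exist~\cite{aa,bggs}, but the positions they read depend on the algorithm, and hence on $i$. Second, the usual first step is to ``smooth'' the decoder by giving up the positions that it queries heavily. For an adaptive decoder these positions depend on $x$, and corrupting them changes the answers to earlier queries. This leaves room for quantum decoding to save far more than a factor of two. For instance, it was not ruled out that two quantum queries suffice for a code of constant rate.

\subsection{Our results: Lower bounds}

Our main result is a lower bound for any number of adaptive quantum queries, for linear and non-linear codes alike:
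\begin{quote}
Every binary $(q,\delta,\eps)$-LQDC with $\delta m\geq1$ satisfies
\[
n\;\leq\;\frac{2m}{\eps^2(\delta m)^{1/q}}\left(1+\frac{\ln(\delta m)}{q}\right).
\]
\end{quote}
Fix $\delta$ and $\eps$. For $q=1$ this is again an exponential bound. For fixed $q\geq2$ it gives $m=\Omega((n/\log n)^{q/(q-1)})$, which is the classical bound for $2q$ queries. It also shows that constant rate requires $q=\Omega(\log n)$. In Appendix~\ref{app} we treat larger alphabets. There we recover the Katz--Trevisan bound for $2q$ queries up to a logarithmic factor, however long the symbols are. The table lists the bounds, with the new ones in boldface.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Setting & $2q$ classical queries & $q$ quantum queries\\ \hline\hline
binary, $q=1$ & $m=2^{\Omega(n)}$ & $m=2^{\Omega(n)}$\\ \hline
binary, $q=2$ & $m=\Omega(n^2/\log^2n)$ & {\boldmath$m=\Omega(n^2/\log^2n)$}\\ \hline
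binary, fixed $q\geq2$ & $m=\Omega((n/\log n)^{q/(q-1)})$ & {\boldmath$m=\Omega((n/\log n)^{q/(q-1)})$}\\ \hline
$\ell$-bit symbols, fixed $q$ & $n=O(\ell m^{1-1/(2q)})$ & {\boldmath$n=O(\ell m^{1-1/(2q)}\log m)$}\\ \hline
\end{tabular}
\caption{Lower bounds on LDCs and LQDCs, for fixed $\delta$ and $\eps$}
\end{table}

As in~\cite{kdw}, we turn the code into a quantum random access code and apply Nayak's bound~\cite{nayak}. The new ingredient is a way to run the decoder without smoothing it. We store each codeword bit in the sign of a small amplitude of its own qubit. From this state a query can be answered exactly, with small probability, and a successful query leaves the state intact. A failed query destroys at most one qubit, and we learn which. We count that position as one more error in the codeword and restart the decoder. Since the code tolerates $\delta m$ errors, we can afford $\delta m$ restarts.

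The stored state resembles the low-weight superpositions in van Dam's oracle interrogation~\cite{vandam}. The measurement that answers a query is related to probabilistic cloning~\cite{duanguo} and to probabilistic programmable gates~\cite{vmc}.

\subsection{Our results: Quantum versus classical decoders}

We also ask how much quantum queries can save on one given binary code. For linear codes the polynomial method shows that the factor of two from~\cite{kdw} is optimal, up to a loss in $\delta$. For non-linear codes, a simple example has a 1-query quantum decoder while classical decoders need $n-O(\log n)$ queries. Hence our lower bounds cannot be obtained by making the decoder classical.

Our bounds for $q\geq2$ are only polynomial, and a large gap to the constructions remains. A larger exponent in the binary case would also improve the classical record for $2q$ queries. We leave open whether non-linear LQDCs can be shorter than all LDCs with twice as many queries.

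\section{Preliminaries}

We write $[m]=\{1,\ldots,m\}$. Logarithms written $\log$ are binary, and $H$ is the binary entropy function. For a word $y$ and a set $B\subseteq[m]$, let $y^B$ be the word obtained by setting the positions in $B$ to zero.

\subsection{Quantum}

A query to $y\in\bits^m$ maps $\ket{c}\ket{j}$ to $(-1)^{c\cdot y_j}\ket{c}\ket{j}$, where $c$ is a control bit, and leaves the workspace alone. Let $P_0$ project on $c=0$. For $j\in[m]$, let $P_j$ project on $c=1$ and index $j$. The query is then
\[
O_y=P_0+\sum_{j=1}^m(-1)^{y_j}P_j .
\]
A \emph{$q$-query algorithm} starts in a fixed state $\ket{\psi}$, prepares $U_qO_y\cdots U_1O_y\ket{\psi}$ for fixed unitaries $U_1,\ldots,U_q$, and obtains its output bit by a projective measurement. Adaptive queries, private randomness and intermediate measurements all fit this form.

We use $S(\cdot)$ for von Neumann entropy and $S(\cdot:\cdot)$ for mutual information. The following form of the random access code bound is proved in~\cite[Appendix~A]{kdw}.

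\begin{theorem}[Nayak~\cite{nayak}]\label{thnayak}
Let $X$ be uniform on $\bits^n$, and let the register $M$ be in state $\rho_x$ when $X=x$. Suppose that for each $i$ some measurement recovers $x_i$ from $\rho_x$ with probability at least $p\geq1/2$, for all $x$. Then $(1-H(p))n\leq S(X:M)\leq S(M)$.
\end{theorem}

\subsection{Codes}

\begin{definition}
A map $C:\bits^n\to\Sigma^m$ is a \emph{$(q,\delta,\eps)$-LQDC} if for each $i\in[n]$ there is a $q$-query quantum algorithm that outputs $x_i$ with probability at least $1/2+\eps$, for every $x$ and every input $y\in\Sigma^m$ within Hamming distance $\delta m$ of $C(x)$. If the algorithms are classical and non-adaptive, then $C$ is a \emph{$(q,\delta,\eps)$-LDC}.
\end{definition}

Outside the appendix, $\Sigma=\bits$. We always have $\eps>0$, so $C$ is injective.

\section{Lower Bound for Locally Quantum-Decodable Codes}

We proceed in two steps.
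\begin{enumerate}
\item We define a state, the \emph{weak sample} of $y$, from which any $q$-query algorithm can be run on a word close to $y$.
\item The weak sample of a codeword is therefore a random access code for the message. Its entropy is small, so the message is short.
\end{enumerate}

\subsection{From a weak sample to one query}

Fix $\mu\in(0,1]$. For $b\in\bits$ and $y\in\bits^m$ define
\[
\ket{\phi_b}=\frac{\ket{0}+(-1)^b\sqrt{\mu}\,\ket{1}}{\sqrt{1+\mu}}
\qquad\text{and}\qquad
\ket{\Phi(y)}=\ket{\phi_{y_1}}\otimes\cdots\otimes\ket{\phi_{y_m}} .
\]
We call $\ket{\Phi(y)}$ the \emph{weak sample} of $y$.

\begin{lemma}\label{lemquery}
There is a quantum operation, independent of $y$ and $\ket{\psi}$, that acts on $\ket{\psi}\ket{\Phi(y)}$ as follows.
\begin{enumerate}
\item With probability exactly $\mu$ it reports success and leaves the state $(O_y\ket{\psi})\ket{\Phi(y)}$.
\item Otherwise it reports a set $D\subseteq[m]$ with $|D|\leq1$ and leaves the second register in state $\ket{\Phi(y^D)}$.
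\end{enumerate}
\end{lemma}

\begin{proof}
Consider the one-qubit operators
\[
G=\ket{0}\bra{1}+\mu\ket{1}\bra{0}
\qquad\text{and}\qquad
F=\sqrt{1-\mu^2}\,\ket{0}\bra{0}.
\]
They satisfy $G^*G+F^*F=I$. Moreover, both states $\ket{\phi_b}$ are eigenvectors of $G$:
\[
G\ket{\phi_b}=\frac{(-1)^b\sqrt{\mu}\,\ket{0}+\mu\ket{1}}{\sqrt{1+\mu}}=(-1)^b\sqrt{\mu}\,\ket{\phi_b}.
\]
Let $G^{(j)}$ and $F^{(j)}$ denote these operators acting on qubit $j$ of the sample. We apply the measurement with operators
\[
K=\sqrt{\mu}\,P_0\otimes I+\sum_{j=1}^mP_j\otimes G^{(j)},\qquad
F_0=\sqrt{1-\mu}\,P_0\otimes I,\qquad
F_j=P_j\otimes F^{(j)}\quad(j\in[m]).
\]
The $P_j$ are orthogonal projectors with sum $I$, so $K^*K+\sum_{j=0}^mF_j^*F_j=I$ and this is a valid measurement.

The eigenvalue equation gives
\[
K\ket{\psi}\ket{\Phi(y)}=\sqrt{\mu}\,(O_y\ket{\psi})\ket{\Phi(y)},
\]
which is the first case. Outcome $F_0$ leaves the sample unchanged, and we report $D=\emptyset$. Outcome $F_j$ with $j\geq1$ puts qubit $j$ in state $\ket{0}$ and leaves the other qubits of the sample unchanged. We then rotate qubit $j$ to $\ket{\phi_0}$ and report $D=\{j\}$.
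\end{proof}

\subsection{From one query to any algorithm}

\begin{theorem}\label{thsim}
Let $A$ be a $q$-query algorithm and let $N\geq1$ be an integer. There is a procedure that receives one copy of $\ket{\Phi(y)}$ and reports failure with probability $(1-\mu^q)^N$. Otherwise it returns a set $B\subseteq[m]$ with $|B|\leq N-1$, together with a bit. Conditioned on $B$, this bit is distributed exactly as the output of $A$ on $y^B$.
\end{theorem}

\begin{proof}
The procedure makes up to $N$ attempts. It keeps a set $B$, initially empty, such that the sample is in state $\ket{\Phi(y^B)}$ at the start of each attempt.

An attempt runs $A$ from its initial state and uses Lemma~\ref{lemquery} for each query. If some query fails and reports $D$, we discard the registers of $A$, replace $B$ by $B\cup D$, and end the attempt. The sample is then the weak sample of $(y^B)^D=y^{B\cup D}$, as required. If all $q$ queries succeed, we perform the final measurement of $A$ and return its outcome and $B$.

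A successful query does not change the sample. Hence all queries of a successful attempt are answered according to the same word $y^B$, and the final state is exactly that of $A$ on $y^B$. Each attempt succeeds with probability $\mu^q$, whatever happened before. At most $N-1$ failed attempts precede a successful one, and each adds at most one element to $B$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thmain}
If $C:\bits^n\to\bits^m$ is a $(q,\delta,\eps)$-LQDC and $\delta m\geq1$, then
\[
n\leq\frac{2m}{\eps^2(\delta m)^{1/q}}\left(1+\frac{\ln(\delta m)}{q}\right).
\]
\end{theorem}

\begin{proof}
Set $\mu=(\delta m)^{-1/q}$ and $N=\lfloor\delta m\rfloor+1$, and encode $x$ as $\ket{\Phi(C(x))}$. This state does not depend on $i$.

To recover $x_i$, apply Theorem~\ref{thsim} to the decoder for $i$, and flip a fair coin if the procedure fails. Failure has probability $(1-\mu^q)^N\leq1/e<1/2$. Otherwise we obtain the decoder's output on $C(x)^B$ for some $B$ with $|B|\leq\delta m$. For every such $B$, this output equals $x_i$ with probability at least $1/2+\eps$. So we recover $x_i$ with probability at least $1/2+\eps/2$.

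Next we bound the entropy of the encoding. Let $\nu=\mu/(1+\mu)$. Averaged over $x$, each qubit has a density matrix with diagonal $(1-\nu,\nu)$, and so has entropy at most $H(\nu)$. Subadditivity and Theorem~\ref{thnayak} give
\[
\bigl(1-H(1/2+\eps/2)\bigr)\,n\leq mH(\nu).
\]
By Pinsker's inequality, $(1-H(1/2+\eps/2))\ln2\geq\eps^2/2$. Also $H(\nu)\ln2\leq\nu\ln(e/\nu)\leq\mu\ln(e/\mu)$, because $t\ln(e/t)$ increases on $(0,1]$. Therefore $\eps^2n/2\leq m\mu\ln(e/\mu)$, which is the claim.
\end{proof}

\begin{corollary}\label{cor}
Fix $\delta,\eps>0$ and consider binary $(q,\delta,\eps)$-LQDCs.
\begin{enumerate}
\item For fixed $q\geq2$, the length is $m=\Omega((n/\log n)^{q/(q-1)})$.
\item If $m=O(n)$, then $q=\Omega(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $m\geq n$, Theorem~\ref{thmain} applies for large $n$. For the first part we may assume $m\leq n^2$, and then the theorem gives $n=O(m^{1-1/q}\log n)$. For the second, put $s=\ln(\delta m)/q$. The theorem says that $(1+s)e^{-s}\geq\eps^2n/(2m)=\Omega(1)$, so $s=O(1)$.
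\end{proof}

\noindent{\bf Remarks:}

{\bf (1)} A $(2q,\delta,\eps)$-LDC is a $(q,\delta,\eps/2^q)$-LQDC, by the following standard argument. Fix the decoder's randomness and view its output as a function $f:\bits^{2q}\to\{\pm1\}$. Its Fourier coefficients satisfy $\sum_T|\hat f(T)|\leq2^q$. Pick $T$ with probability $|\hat f(T)|/2^q$, compute the $\pm1$-valued parity of the bits in $T$ with $q$ quantum queries, and multiply by the sign of $\hat f(T)$. With the remaining probability, output a random sign. The expected output is exactly $f/2^q$. So a larger exponent in Corollary~\ref{cor} would give a larger exponent for classical $2q$-query codes.

{\bf (2)} Theorem~\ref{thsim} holds for arbitrary words $y$, and in that generality the weak sample is nearly optimal. In the Boolean hidden hypermatching problem~\cite{vy}, Alice holds $y\in\bits^m$. Bob holds a partition of $[m]$ into sets of size $2q$ and a guess for the parity of each set, and his guesses are either all right or all wrong. With $q$ quantum queries he can tell which with probability $3/4$, even if $m/(8q)$ bits are corrupted. Yet for fixed $q$, a one-way quantum message from Alice needs $\Omega(m^{1-1/q})$ qubits~\cite{swy}. Our sample has entropy $O(m^{1-1/q}\log m)$.

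\section{Quantum and Classical Decoders for the Same Code}

For linear codes, the halving of queries in~\cite{kdw} has a converse. It is a direct application of the polynomial method.

\begin{theorem}
A linear binary $(q,\delta,\eps)$-LQDC is a $(2q,\delta/(8q),1/4)$-LDC whose decoder outputs the XOR of the bits it reads.
\end{theorem}

\begin{proof}
Write $C(x)_j=a_j\cdot x$ with $a_j\in\mathbb{F}_2^n$. Fix $i$ and a set $B$ with $|B|\leq\delta m$. Let $g(x)$ be the probability that the decoder outputs 0 on $C(x)^B$, minus the probability that it outputs 1.

The output probabilities of a $q$-query algorithm are polynomials of degree at most $2q$ in the variables $(-1)^{y_j}$~\cite{bbcmw}. Hence $g$ is a linear combination of the characters $(-1)^{\sum_{j\in T}a_j\cdot x}$ with $T\subseteq[m]\setminus B$ and $|T|\leq2q$. Since $g(x)(-1)^{x_i}\geq2\eps$ for all $x$, the character $(-1)^{x_i}$ must be among them. So some such $T$ has $\sum_{j\in T}a_j=e_i$.

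We apply this repeatedly, each time taking $B$ to be the union of the sets found so far. This yields more than $\delta m/(2q)$ disjoint sets $T$. The classical decoder picks one at random and outputs the XOR of its bits. Any $\delta m/(8q)$ errors meet less than a quarter of the sets.
\end{proof}

Without linearity there is no such converse.

\begin{theorem}
For all $n$ and $\eps>0$ there is a binary $(1,1/20,3/10)$-LQDC of length $2^n$ with the following property. Every classical algorithm, adaptive or not, that recovers $x_1$ from every uncorrupted codeword with probability at least $1/2+\eps$ makes more than $n-\log(n+1)-2\log(1/\eps)$ queries.
\end{theorem}

\begin{proof}
Let $\sigma$ be a permutation of $\bits^n$, and let $C(x)$ be the Hadamard encoding of $\sigma(x)$. If a fraction of at most $1/20$ is corrupted, the 1-query algorithm of Bernstein and Vazirani~\cite{bv} returns $\sigma(x)$ with probability at least $(9/10)^2>4/5$. This determines all of $x$.

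Now choose $\sigma$ at random, so that $Y=\{\sigma(x):x_1=1\}$ is a random half of $\bits^n$. A deterministic decision tree, run on the Hadamard encoding of $u$, computes a Boolean function $h(u)$. Its success probability on a uniform $x$ is $1/2+\E_{u\in Y}h(u)-\E_uh(u)$. By Hoeffding's inequality for sampling without replacement, this reaches $1/2+\eps$ with probability at most $\exp(-\eps^22^n)$.

There are at most $2^{(n+1)2^d}$ trees of depth $d$. If $(n+1)2^d\leq\eps^22^n$, a union bound gives a $\sigma$ for which all of them have success probability below $1/2+\eps$. By averaging, the same holds for randomized algorithms with $d$ queries.
\end{proof}

\appendix

\section{Extension to Larger Alphabets}\label{app}

Let $\Sigma=\bits^\ell$. A query now maps $\ket{j}\ket{v}$ to $(-1)^{v\cdot y_j}\ket{j}\ket{v}$ for $v\in\bits^\ell$. Up to Hadamard gates this is the usual query that XORs $y_j$ into a register. Here $P_j$ projects on index $j\in[m]$, and $P_{j,v}$ projects on $\ket{j}\ket{v}$.

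\subsection{Small alphabets}

\begin{theorem}
For a $(q,\delta,\eps)$-LQDC over $\bits^\ell$ with $\delta m\geq1$, the bound of Theorem~\ref{thmain} holds with its right-hand side multiplied by $2^\ell-1$.
\end{theorem}

\begin{proof}
Put $\alpha_0=1$ and $\alpha_u=\mu$ for nonzero $u\in\bits^\ell$. Store a symbol $a$ as the unit vector $\ket{\phi_a}$ proportional to $\sum_u\sqrt{\alpha_u}\,(-1)^{u\cdot a}\ket{u}$. The operator
\[
G_v=\sum_u\sqrt{\mu\alpha_u/\alpha_{u\oplus v}}\;\ket{u}\bra{u\oplus v}
\]
has norm at most 1 and satisfies $G_v\ket{\phi_a}=\sqrt{\mu}\,(-1)^{v\cdot a}\ket{\phi_a}$.

In Lemma~\ref{lemquery}, use $K=\sum_{j,v}P_{j,v}\otimes G_v^{(j)}$ and $F_j=\sum_vP_{j,v}\otimes\bigl((I-G_v^*G_v)^{1/2}\bigr)^{(j)}$. Outcome $F_j$ affects only the $j$th register of the sample, which we replace by $\ket{\phi_0}$. So the lemma and Theorem~\ref{thsim} still hold. In each register, all nonzero basis states have the same probability $\nu\leq\mu$. Its entropy is thus at most $(2^\ell-1)\mu\log(e/\mu)$, and the proof of Theorem~\ref{thmain} finishes the argument.
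\end{proof}

\subsection{Arbitrary alphabets}

For long symbols we use classical samples and a second-moment argument. Similar variance calculations appear in the simulations of~\cite{aa,bggs}. Here the samples must be independent of the decoder, so we first use some of them to locate its heavily queried positions.

\begin{theorem}\label{thlarge}
Fix $q\geq1$ and $\delta,\eps>0$. Every $(q,\delta,\eps)$-LQDC $C:\bits^n\to(\bits^\ell)^m$ with $m\geq2$ satisfies $n=O(\ell\,m^{1-1/(2q)}\log m)$, with a constant independent of $\ell$.
\end{theorem}

Define
\[
\mu=20\left(\frac{20}{\delta\eps^2m}\right)^{1/(2q)}
\qquad\text{and}\qquad
\eta_t=\frac{\eps^2}{4^{q+1}}\left(\frac{\mu}{10}\right)^{2(q+1-t)}\quad(1\leq t\leq q+1),
\]
so that $5/\eta_1=\delta m$. We may assume that $\mu\leq\eps/(2q2^{q/2})$. Otherwise $m$ is bounded by a constant, and $n\leq\ell m$ proves the theorem. A \emph{sample} of $y$ reveals each pair $(j,y_j)$ independently with probability $\mu$.

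Fix $i$ and let $A$ be its decoder. We define an algorithm $\bar A$ that runs $A$ with $q$ extra coin qubits, each in state $(\ket0+\ket1)/\sqrt2$. Just before query $k$, if coin $k$ is 1, it copies the index into a fresh register that is never used again.

Given sets $B_1,B_2,\ldots$, we run $\bar A$ with query $k$ answered according to $y^{B_k}$. Let $\ket{\psi_t}$ be the state on which query $t$ acts, let $\ket{\psi_{q+1}}$ be the final state, and put $p_t(j)=\|P_j\psi_t\|^2$. Note that $\ket{\psi_t}$ depends only on the sets $B_1,\ldots,B_{t-1}$.

\begin{lemma}\label{lemvar}
Fix $t\leq q+1$ and $B_1,\ldots,B_{t-1}$. Suppose that $p_k(j)\leq\eta_k$ for all $k<t$ and $j\notin B_k$. For any projector $\Pi$, one can compute from $2(t-1)$ independent samples a real number $Z$ with mean $\|\Pi\psi_t\|^2$ and variance at most $\eta_t/11$. If $t\leq q$ and $\Pi=P_j$, the variance is at most $\eta_t\,p_t(j)/11$.
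\end{lemma}

\begin{proof}
Let $\xi_{k,j}\in\bits$ indicate whether the $k$th sample contains position $j$, and put $\zeta_{k,j}=\xi_{k,j}/\mu-1$. These variables are independent, with mean 0 and variance at most $1/\mu$. The $k$th sample determines the matrix
\[
\hat O_k=\sum_{j\in B_k}P_j+\sum_{j\notin B_k}\frac{\xi_{k,j}}{\mu}P_jO_y
=\Bigl(I+\sum_{j\notin B_k}\zeta_{k,j}P_j\Bigr)O_{y^{B_k}} .
\]
Using $\hat O_k$ in place of query $k$, we classically compute a vector $\ket{\hat\psi}$ in place of $\ket{\psi_t}$. From the other $t-1$ samples we compute an independent copy $\ket{\hat\psi'}$. Let $Z$ be the real part of $\bra{\hat\psi'}\Pi\ket{\hat\psi}$. Its mean is $\|\Pi\psi_t\|^2$.

Take $T\subseteq[t-1]$ and $J=(j_k)_{k\in T}$ with $j_k\notin B_k$. Let $\ket{\psi_{T,J}}$ be defined like $\ket{\psi_t}$, but with $P_{j_k}$ inserted at query $k$ for each $k\in T$. Put $\rho_T=\sum_J\ket{\psi_{T,J}}\bra{\psi_{T,J}}$. Expanding the product of the $\hat O_k$ gives
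\[
\ket{\hat\psi}=\sum_{T,J}\Bigl(\prod_{k\in T}\zeta_{k,j_k}\Bigr)\ket{\psi_{T,J}} .
\]
Distinct monomials in the $\zeta$'s are uncorrelated, so
\begin{equation}\label{eqvar}
\mathrm{Var}(Z)\leq\sum_{(T,T')\neq(\emptyset,\emptyset)}\mu^{-|T|-|T'|}\;\Tr(\Pi\rho_T\Pi\rho_{T'}).
\end{equation}
We need two facts about $\rho_T$.

(a) \emph{If $T$ has smallest element $k$, then $\rho_T\leq\eta_kI$.} The operator $\sum_{j\notin B_k}P_j\ket{\psi_k}\bra{\psi_k}P_j$ is a sum of terms with orthogonal ranges, each of norm at most $\eta_k$. The later steps are unitary conjugations and maps of the form $\rho\mapsto\sum_{j\notin B}P_j\rho P_j$. Both kinds preserve the bound.

(b) \emph{$\Tr\rho_T\leq1$, and for $t\leq q$ also $\Tr(P_j\rho_T)\leq2^{|T|}p_t(j)$.} Dropping the conditions $j_k\notin B_k$ only increases $\rho_T$. It then becomes the state of $\bar A$ when the index is measured at every query in $T$, which has trace 1. On the registers of $A$, this is the state of $\bar A$ conditioned on all coins in $T$ being 1. That event has probability $2^{-|T|}$.

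Group the terms of~(\ref{eqvar}) by $k=\min(T\cup T')$, and let $s=t-k$. A group has at most $4^s$ terms, and $|T|,|T'|\leq s$ in each. By symmetry assume $k\in T$. By (a), such a term is at most
\[
\mu^{-2s}\eta_k\Tr(\Pi\rho_{T'})=100^{-s}\eta_t\Tr(\Pi\rho_{T'}).
\]
By (b), the last trace is at most 1, and at most $2^sp_t(j)$ when $\Pi=P_j$. Both claims now follow from $\sum_{s\geq1}(8/100)^s<1/11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlarge}]
We show that $O(\log m)$ independent samples of $y=C(x)$ form a random access code for $x$.

\emph{Finding the heavy positions.} Start with $B_0=\emptyset$. In round $t=1,\ldots,q$, apply Lemma~\ref{lemvar} with fresh samples to each $\Pi=P_j$, and vote for $j$ if $Z\geq\eta_t/2$. The same samples serve all $j$. Suppose the hypothesis of the lemma holds, as it does for $t=1$. By Chebyshev's inequality, a position with $p_t(j)\geq\eta_t$ gets a vote with probability at least $7/11$. A position with $p_t(j)\leq\eta_t/4$ gets one with probability at most $4/11$.

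Repeat the vote $O(\log m)$ times, and form $B_t$ by adding to $B_{t-1}$ all positions that win a majority. By Chernoff and union bounds, except with probability $1/(11q)$ we have
\begin{equation}\label{eqgood}
p_t(j)\leq\eta_t\ \text{ for all }j\notin B_t,
\qquad\text{and}\qquad
|B_t\setminus B_{t-1}|\leq4/\eta_t .
\end{equation}
This supplies the hypothesis for the next round. So with probability at least $10/11$, (\ref{eqgood}) holds for all $t\leq q$, and we assume this from now on. Put $B=B_q$. Since $\eta_{t+1}\geq100\eta_t$, we get $|B|\leq5/\eta_1=\delta m$ and $|B\setminus B_k|\leq5/\eta_{k+1}$ for all $k$.

\emph{Comparing with one corrupted word.} Let $\tilde a$ be the probability that $A$ outputs 1 when query $k$ is answered according to $y^{B_k}$, and let $\ket{\chi_k}$ be its state before that query. Let $a$ be the probability that $A$ outputs 1 on $y^B$.

The algorithm $\bar A$ coincides with $A$ when all coins are 0. Hence $\|P_j\chi_k\|^2\leq2^qp_k(j)\leq2^q\eta_k$ for $j\notin B_k$. The hybrid argument of~\cite{bbbv}, which changes the queries one at a time, gives
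\[
|\tilde a-a|\leq\sum_{k=1}^q\bigl\|(O_{y^{B_k}}-O_{y^B})\chi_k\bigr\|
\leq\sum_{k=1}^q2\sqrt{2^q\eta_k\cdot5/\eta_{k+1}}
\leq q2^{q/2}\mu/2\leq\eps/4 .
\]
As $|B|\leq\delta m$, we have $a\geq1/2+\eps$ if $x_i=1$, and $a\leq1/2-\eps$ if $x_i=0$.

\emph{Decoding.} Apply Lemma~\ref{lemvar} with fresh samples, with $t=q+1$, and with $\Pi$ projecting on ``all coins are 0 and $A$ outputs 1''. Then $2^qZ$ has mean $\tilde a$ and variance at most $\eps^2/44$. So it lies within $\eps/2$ of $\tilde a$ with probability at least $10/11$. We output 1 exactly when $2^qZ>1/2$. Altogether, the output equals $x_i$ with probability at least $9/11$.

The samples do not depend on $i$, and the sampled positions do not depend on $x$. The mutual information between the samples and a uniform $x$ is therefore at most $\ell$ times the expected number of revealed symbols, which gives $O(\ell\mu m\log m)$. Theorem~\ref{thnayak} completes the proof.
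\end{proof}

\end{document}
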